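Claude

*Autonomous unpublished manuscript*

UDC 517.9

# On the energy of damping a control system with time-proportional delays on densely branching temporal trees

**Abstract.** We study the damping of a linear system with finitely many time-proportional delays on a temporal tree with edges of length $h$. The control acts on every coordinate. At each vertex the coefficients receive independent, identically distributed, centred perturbations of size $h^{-1/2}$ taking finitely many values. For every initial state we define an exponent $\varkappa\geqslant0$ through products of the perturbation matrices. As $h\to0$, the minimal energy is bounded if $\varkappa=0$, and otherwise has the exact order $(\ln h^{-1}/\ln\ln h^{-1})^{\varkappa}$. The corresponding Itô equation can be damped with finite energy if and only if $\varkappa=0$. For $\varkappa>0$, finite energy gives the mean-square decay $\exp(-\lambda t^{1/\varkappa})$ with any prescribed $\lambda$, but not with all $\lambda$ at once. For a scalar equation with one delay and a perturbed delayed term, the energy is asymptotically a step function of $h$ outside narrow transition intervals.

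**Keywords:** pantograph equation, temporal tree, global delay, variational problem, white noise, null controllability, joint spectral radius.

**Mathematics Subject Classification:** 93C23, 93E20, 34K35, 34K50.

## 1. Introduction

The problem of bringing a system with aftereffect to rest with the least energy goes back to N.N. Krasovskii [1]. A.L. Skubachevskii [2] solved it for neutral equations with constant delay, and L.E. Rossovskii [3] for the pantograph equation, whose delay is proportional to time. S.A. Buterin [4, 5] posed the problem on temporal trees. There the process splits into scenarios at each vertex, and the energy is averaged with their probabilities. Such trees arise when the coefficients are random processes in discrete time.

A.P. Lednov considered the pantograph equation on a star graph [6] and then on a tree [7]. If time is counted from the root, the equation on an edge $e$ is
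$$y'(t)+b_ey(t)+c_ey(q^{-1}t)=u(t),\qquad q>1,\tag{1}$$
where the delayed value is taken on the path from $e$ to the root.

**Theorem 1** ([6, 7]). *Let the tree be finite, and let every edge that starts at a time $t$ end later than $qt$. Then the problem of damping (1) from the state $y(0)=y_0$ in all scenarios with minimal mean energy has a unique solution. It satisfies Kirchhoff-type conditions and the estimate $\|y\|_{W_2^1}\leqslant C|y_0|$.*

Here the vertices are far apart and $C$ depends on the tree. Whether the theory reaches randomness in continuous time is decided in the opposite regime. Let all edges have length $h\to0$, and let
$$b_e=b+h^{-1/2}\beta,\qquad c_e=c+h^{-1/2}\gamma,$$
where a centred pair $(\beta,\gamma)$ with finitely many values is drawn afresh at every vertex. In this scaling the coefficients become white noise. Damping is possible for each $h$, but a fixed deterministic trajectory in general costs energy of order $1/h$.

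We show that the minimal energy is bounded if $\gamma\equiv0$. Otherwise, for $y_0\ne0$, it has the exact order
$$\omega(h)^{\log_2q},\qquad \omega(h):=\frac{\ln(1/h)}{\ln\ln(1/h)}.\tag{2}$$
The reason is that, with moderate energy, a process can be held at size $\varepsilon$ only if the noise driving it has size about $\sqrt\varepsilon$. The noise at time $t$ contains the state at time $t/q$. Hence smallness travels towards the root and loses a square root at each step.

We solve the problem for systems of any dimension with any finite set of proportional delays, provided that the control acts on every coordinate. To each initial state we assign an exponent $\varkappa(y_0)$. For $y_0$ outside a proper subspace it is the largest mean logarithmic delay of a non-nilpotent product of the perturbation matrices. The results are as follows.

- The minimal energy is bounded if $\varkappa(y_0)=0$ and has the order $\omega(h)^{\varkappa(y_0)}$ otherwise (Theorem 2).
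- For the Itô equation, the same exponent gives the criterion for exact damping with finite energy, the cost of approximate damping, and the fastest attainable decay (Theorem 3). In particular, a nonzero state of the scalar equation with $\gamma\not\equiv0$ can be made to decay exponentially in mean square with finite energy if and only if $q\leqslant2$.
- In the scalar case with $\gamma\not\equiv0$ and horizon $T$, the energy is asymptotic to one of the numbers $y_0^2q^k/T$, $k\in\mathbb N$, outside narrow transition intervals of $h$ (Theorem 4).

Several known ideas are involved. That a control in the drift cannot remove a martingale part is basic in stochastic controllability [8, 9]. The square-root relation between noise and error is familiar in optimal tracking [10]. Lemma 1 is a statement about an ultrametric joint spectral radius (cf. [11]), and its proof uses the extremal norm construction of [12]. The uncontrolled stochastic pantograph equation, for which the typical rates are polynomial, was studied in [13].

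Section 2 states the problem and defines the exponent, whose properties are established in Section 3. Section 4 contains the lower estimate. In Section 5 we construct the controls and prove Theorems 2 and 3. The last section treats the scalar equation.

## 2. Statement of the variational problem on a tree

Fix $T>0$, numbers $1=q_0<q_1<\dots<q_r=:q$ with $r\geqslant1$, and probabilities $\alpha_1,\dots,\alpha_m>0$ with sum $1$. Let $B_i$ and $R_{ji}$, $i=\overline{0,r}$, $j=\overline{1,m}$, be real $n\times n$ matrices such that
$$\sum_{j=1}^m\alpha_jR_{ji}=0,\qquad i=\overline{0,r}.\tag{3}$$
Put $(\mathcal R_jy)(t)=\sum_iR_{ji}\,y(t/q_i)$ and $t_k=kh$.

In the tree $\Gamma_h$, every vertex, including the root, has $m$ outgoing edges. An edge is a sequence $e=(j_0,\dots,j_k)$. It is identified with $(t_k,t_{k+1})$ and has the weight $\alpha_e=\alpha_{j_0}\cdots\alpha_{j_k}$. On this edge we consider the equation
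$$\ell y(t):=y'(t)+\sum_{i=0}^rB_i\,y(t/q_i)+h^{-1/2}(\mathcal R_{j_k}y)(t)=u(t),\tag{4}$$
where $y(t),u(t)\in\mathbb R^n$. The function $y$ belongs to $W_2^1$ on each edge and is continuous at the vertices, and the delays are global, as in (1). We require that in all scenarios
$$y(0)=y_0,\qquad y(t)=0,\quad t\geqslant T/q.\tag{5}$$
Then $u(t)=0$ for $t>T$. The variational problem is
$$\mathcal J(y)=\sum_e\alpha_e\int_e|\ell y(t)|^2\,dt\to\min\tag{6}$$
under conditions (5).

The Cauchy problem for (4) is a Volterra equation. Hence the damping controls form a nonempty closed affine set in a Hilbert space, and problem (5), (6) has a unique solution. We denote the minimum by $\mathcal E_h(y_0)$.

We regard $j_0,j_1,\dots$ as independent random indices with distribution $\{\alpha_j\}$. A function on $\Gamma_h$ is then a process that depends on $(t_k,t_{k+1})$ only on $j_0,\dots,j_k$. We write
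$$\|X\|^2=\mathbf E|X|^2,\qquad \|X\|_J^2=\int_J\|X(t)\|^2dt,$$
so that $\mathcal J(y)=\|u\|^2_{(0,T)}$. Positive constants $C,c$ may depend on the system, $T$ and $y_0$, but not on $h$ or the control. The length $h$ is always assumed to be sufficiently small.

Along with (4) we consider the Itô equation
$$dy+\sum_iB_i\,y(t/q_i)\,dt+\sum_j\sqrt{\alpha_j}\,(\mathcal R_jy)(t)\,dW_j=u\,dt,\qquad y(0)=y_0.\tag{7}$$
Here the $W_j$ are independent Wiener processes, $u$ is progressively measurable, and its energy is $\|u\|^2_{(0,\infty)}$. Equation (7) is the formal limit of (4), up to a correction of the $B_i$ of Wong–Zakai type [14]. Our exponent does not depend on the $B_i$. We treat (7) directly and neither use nor claim convergence of trajectories.

A *word* is a formal product $w=R_{j_1i_1}\cdots R_{j_Li_L}$, and the same letter denotes the resulting matrix. Its length is $|w|=L$, its weight is
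$$\operatorname{wt}w=\log_2(q_{i_1}\cdots q_{i_L}),$$
and for $L\geqslant1$ its mean weight is $\operatorname{wt}w/|w|$. The empty word is the identity.

A subspace $Z\subset\mathbb R^n$ is called *invariant* if it is invariant under all $R_{ji}$. Let $\varkappa_Z$ be the supremum of the mean weights of nonempty words that are not nilpotent on $Z$. If there are no such words, put $\varkappa_Z=0$.

For $\mu\geqslant0$, the largest invariant subspace with $\varkappa_Z\leqslant\mu$ is
$$Z_\mu=\{v:\ w_0^nwv=0\ \text{ for all words } w \text{ and all } w_0 \text{ of mean weight}>\mu\}.\tag{8}$$
In particular, $Z_\mu=\mathbb R^n$ for $\mu\geqslant\log_2q$. For a subspace $Z$ put
$$D(Z)=\lim_{s\to0,\ s\neq0}\Big\{v\in\mathbb R^n:\ \sum_iq_i^sR_{ji}v\in Z,\ \ j=\overline{1,m}\Big\}.\tag{9}$$
This limit of subspaces exists by Lemma 2 below. The exponent of the initial state is
$$\varkappa(y_0)=\inf\{\mu\geqslant0:\ y_0\in D(Z_\mu)\}.\tag{10}$$

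**Example 1.** Let $n=r=1$, which is the case of equation (1). If all $R_{j1}=0$, then $\varkappa(y_0)=0$. Otherwise $Z_\mu=D(Z_\mu)=0$ for $\mu<\log_2q$, and $\varkappa(y_0)=\log_2q$ for $y_0\neq0$.

**Example 2.** Let $r=1$, $m=2$, $\alpha_j=1/2$ and $R_{ji}=(-1)^jR_i$. Let $R_1$ contain $p$ of the units of the cyclic permutation matrix of order $n$, and let $R_0$ contain the others. Nonzero words follow the cycle, and $\varkappa(y_0)=(p/n)\log_2q$ for all $y_0\ne0$. For $0<p<n$ both $R_0$ and $R_1$ are nilpotent.

**Example 3.** Let $n=2$ and $\mathcal R_jy=(-1)^j\big(y_1(t/q)-y_2(t),\,0\big)$, with the same $r,m,\alpha_j$. For $\mu<\log_2q$ we have $Z_\mu=0$, while $D(0)$ is spanned by $(1,1)$. Thus $\varkappa(y_0)=0$ on this line and $\varkappa(y_0)=\log_2q$ off it.

## 3. Properties of the exponent

Let $\mathcal Q$ be the finite set of numbers $L^{-1}\log_2(q_{i_1}\cdots q_{i_L})$ with $1\leqslant L\leqslant n$. It contains $0$.

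Given a basis $\{e_a\}$ of an invariant subspace, write $b\xrightarrow{i}a$ if, for some $j$, the $e_a$-coordinate of $R_{ji}e_b$ is nonzero. We regard this as an arc of weight $\log_2q_i$ in a directed graph.

**Lemma 1.** *Let $Z\ne0$ be invariant. Then $\varkappa_Z\in\mathcal Q$, and the supremum defining $\varkappa_Z$ is attained if it is positive. Moreover, there are a basis $\{e_a\}$ of $Z$ and numbers $d_a\geqslant0$ such that*
$$d_a\leqslant d_b+\varkappa_Z-\log_2q_i\qquad\text{whenever } b\xrightarrow{i}a.\tag{11}$$

*Proof.* All words are restricted to $Z$. We use Levitzki's theorem: a multiplicative semigroup of nilpotent matrices is simultaneously strictly triangularizable [15, Theorem 2.1.7].

Suppose that in some basis all cycles have mean weight at most $\theta$. Let $d_b$ be the maximum of (weight) $-\ \theta\cdot$(length) over the paths starting at $b$, including the empty path. Then (11) holds with $\theta$ in place of $\varkappa_Z$. If all nonempty words are nilpotent, there is a basis without cycles, and we take $\theta=0$.

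Otherwise, let $g(L)$ be the largest weight of a nonzero word of length $L$. This sequence is subadditive, so $\theta=\lim g(L)/L$ exists. For $\theta'>\theta$ put
$$\deg v=\sup\{\operatorname{wt}w-\theta'|w|:\ wv\neq0\}<\infty,\qquad \deg0=-\infty.$$
The sets $\{\deg v\leqslant x\}$ form a flag of subspaces, and
$$\deg R_{ji}v\leqslant\deg v+\theta'-\log_2q_i .$$
Hence, in a basis adapted to this flag, all cycles have mean weight at most $\theta'$.

On the other hand, a nonzero word gives a path of the same length and weight. So the largest mean weight of a cycle is at least $\theta$. It is attained on a simple cycle and therefore belongs to $\mathcal Q$. Taking $\theta'$ close to $\theta$, we obtain a basis in which it equals $\theta$. Thus $\theta\in\mathcal Q$, and (11) holds with $\theta$ in place of $\varkappa_Z$.

Clearly $\varkappa_Z\leqslant\theta$. It remains to find a non-nilpotent word of mean weight $\theta$. Let $\overline R_{ji}$ retain only those entries of $R_{ji}$ for which $d_a=d_b+\theta-\log_2q_i$, and let $\overline w$ denote the corresponding products. If $w_{ab}\neq0$, then
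$$d_a-d_b\leqslant\theta|w|-\operatorname{wt}w.$$
We have $\overline w_{ab}=w_{ab}$ where equality holds here, and $\overline w_{ab}=0$ elsewhere.

Suppose that $\overline w$ is nilpotent for every nonempty $w$. Then $\overline w=0$ for $|w|=n$. So for these finitely many words the last inequality holds with a gap $\delta>0$. This gives $g(kn)\leqslant k(\theta n-\delta)+C$, contrary to the definition of $\theta$.

Hence some $\overline w$ is not nilpotent, and then neither is $w$. For each $k$ we have $k(\theta|w|-\operatorname{wt}w)=d_a-d_b$ with some $a,b$. Therefore $\operatorname{wt}w=\theta|w|$. $\square$

The next lemma shows that $D(Z)$ consists of the states that can be steered to zero deterministically while all the noise stays in $Z$.

**Lemma 2.** *Let $P$ be the orthogonal projection with kernel $Z$. The limit (9) exists, and the following assertions hold.*

(i) *If $y_0\in D(Z)$, there is a smooth function $f_0$ on $[0,\infty)$ such that $f_0(0)=y_0$, $f_0(t)=0$ for $t\geqslant1$, and $P\mathcal R_jf_0=0$ for all $j$.*

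(ii) *If $y_0\notin D(Z)$, there is $c>0$ such that for all $f\in L_2((0,\infty);\mathbb R^n)$*
$$\|f-y_0\|_{(0,2)}+\sum_j\|P\mathcal R_jf\|_{(1,\infty)}\geqslant c.\tag{12}$$

*Proof.* Let $p(s)$ be the column of the blocks $\sum_iq_i^sPR_{ji}$, $j=\overline{1,m}$. The case $p\equiv0$ is trivial. Let $\rho\geqslant1$ be the generic rank of $p(s)$. Among the minors of order $\rho$ choose one with the least order of vanishing at zero:
$$\Delta(s)=\Delta_ks^k+\dots,\qquad\Delta_k\ne0.$$
After reordering the coordinates, write the corresponding rows as $(A_1(s),A_2(s))$ with $\det A_1=\Delta$, and split vectors accordingly as $v=(v^1,v^2)$.

Put $X=A_1^{-1}A_2$. By Cramer's rule the entries of $\Delta X$ are, up to sign, minors of order $\rho$. Hence $X$ is analytic at zero. For small $s\neq0$ the kernel of $p(s)$ is given by $v^1+X(s)v^2=0$. Therefore the limit (9) exists, and
$$D(Z)=\{v:\ v^1+X(0)v^2=0\}.$$

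(i) The vector $E(s)=\Delta_k^{-1}\Delta(s)\,(-X(s)y_0^2,\ y_0^2)$ is a finite sum $\sum_\nu a_\nu\theta_\nu^s$ with $a_\nu\in\mathbb R^n$ and $\theta_\nu>0$. It satisfies
$$pE\equiv0,\qquad E(s)=s^ky_0+O(s^{k+1}).$$
Take a smooth function $g$ on $(0,\infty)$ that equals $(-\ln t)^k/k!$ near zero and vanishes for large $t$. Put $f_0(t)=\sum_\nu a_\nu g(t/\theta_\nu)$.

Since distinct exponentials are linearly independent, $pE\equiv0$ gives $P\mathcal R_jf_0=0$. For small $t$, the value $f_0(t)$ is the coefficient of $s^k$ in $t^{-s}E(s)$, that is, $y_0$. A dilation of $t$ places the support in $[0,1]$.

(ii) Suppose that the left side of (12) tends to zero along a sequence $f_\nu$. We may replace $f_\nu$ by $y_0$ on $(0,2)$. Then $P\mathcal R_jf_\nu$ is a constant on $(0,2)$ independent of $\nu$, so it is zero there. The functions
$$v_\nu(s)=y_0+s\int_1^\infty f_\nu(t)t^{s-1}dt$$
are analytic for $\operatorname{Re}s<1/2$. For $0<\operatorname{Re}s<1/2$ they equal $s\int_0^\infty f_\nu t^{s-1}dt$. Hence the blocks of $p(s)v_\nu(s)$ are $s\int_1^\infty (P\mathcal R_jf_\nu)\,t^{s-1}dt$, and they tend to zero uniformly for $|s|\leqslant1/4$.

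It follows that $v^1_\nu+Xv^2_\nu\to0$ uniformly on a small circle about zero, and hence at its centre. This means that $y_0\in D(Z)$. $\square$

If $Z=Z_\mu$, then also $Z=Z_{\varkappa_Z}$. So by Lemma 1 the infimum in (10) is attained and belongs to $\mathcal Q$.

Further, $D(Z_\mu)=\mathbb R^n$ means that all $R_{ji}$ map $\mathbb R^n$ into $Z_\mu$, and this forces $Z_\mu=\mathbb R^n$. Consequently, *for all $y_0$ outside a proper subspace, $\varkappa(y_0)$ equals its maximal value $\varkappa_{\mathbb R^n}$.*

## 4. Lower estimate of the energy

We treat (4) and (7) together, assigning the value $h=0$ to (7).

- For $h>0$, a trajectory is *admissible* if it satisfies (4), (5). We then put $K=|y_0|+\|u\|_{(0,T)}$.
- For $h=0$, a solution of (7) is *admissible* if $K:=|y_0|+\|u\|_{(0,\infty)}+\|y\|_{(0,\infty)}<\infty$.

For a matrix $P$ put
$$g_P(t)^2=\sum_j\alpha_j\|P\mathcal R_jy(t)\|^2,\qquad F_P(\tau)=\|g_P\|_{(\tau,\infty)}.$$

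**Lemma 3.** *For an admissible trajectory there are a function $\rho\geqslant0$ with $\|\rho\|_{(0,\infty)}\leqslant CK$ and centred random vectors $M(J)$, $J=(s,t)$, which are uncorrelated for disjoint intervals and satisfy*
$$\|y(t)-y(s)+M(J)\|\leqslant\int_J\rho+CK\sqrt h,\tag{13}$$
$$\|g_P\|_J\leqslant\|PM(J)\|+C|P|K\sqrt h\qquad\text{if } t-s\leqslant1.\tag{14}$$
*For $h>0$ one has $\rho(t)\leqslant\|u(t)\|+CK$.*

*Proof.* For $h=0$, let $M(J)$ be the stochastic integral in (7) over $J$, and let $\rho$ be the norm of the drift. Then (14) is the Itô isometry.

For $h>0$ put
$$\zeta_k=(\mathcal R_{j_k}y)(t_k),\qquad M(J)=\sqrt h\sum_{(t_k,t_{k+1})\subset J}\zeta_k.$$
The values $y(t_k/q_i)$ depend only on $j_0,\dots,j_{k-1}$. Hence, by (3), the $\zeta_k$ are martingale differences, and $\|P\zeta_k\|=g_P(t_k)$.

Let $Y(t)=K+\max_{s\leqslant t}\|y(s)\|$. By (4), an increment of $y$ over a subinterval of $[0,t]$ of length at most $h$ has norm at most $C\sqrt h\,Y(t)$.

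Integrate (4) over $J$. In the last term of $\ell y$, the incomplete edges, of which there are at most two, contribute at most $C\sqrt h\,Y(t)$. On a complete edge, the integral of this term differs from $\sqrt h\,\zeta_k$ by at most $ChY(t_{k+1})$. Thus
$$\|y(t)-y(s)+M(J)\|\leqslant\int_J(\|u\|+CY)+C\sqrt h\,Y(t).$$

For $J=(0,t)$ with $t\leqslant T$ we also have $\|M(J)\|^2\leqslant C\int_0^tY^2$. Hence
$$Y(t)^2\leqslant CK^2+C\int_0^tY^2+ChY(t)^2,$$
and Gronwall's inequality gives $Y\leqslant CK$. Edges with $t_k\geqslant T$ contribute nothing. So (13) holds with $\rho=\|u\|+CK$ on $(0,T+1)$ and $\rho=0$ afterwards.

Finally, $g_P\leqslant C|P|K$, and the oscillation of $g_P$ on an edge is at most $C|P|K\sqrt h$. Since $\|PM(J)\|^2=h\sum g_P(t_k)^2$, summed over the complete edges in $J$, we obtain (14). $\square$

**Lemma 4.** *Let $y$ be admissible, $X(t)=\sum_iP_i\,y(t/q_i)$, and $c_0=\min_iq_{i+1}/q_i-1$. If $0<\delta\leqslant\min(1,c_0\tau)$, then for every $i$*
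$$\sqrt\delta\,F_{P_i}\Big(\frac{\tau+\delta}{q_i}\Big)\leqslant C\big(\|X\|_{(\tau,\infty)}+K\delta+K\sqrt h\big),\tag{15}$$
*where $C$ may also depend on the matrices $P_0,\dots,P_r$.*

*Proof.* For $t\geqslant\tau$ the intervals $J_i(t)=(t/q_i,(t+\delta)/q_i)$ are disjoint. So the vectors $P_iM(J_i(t))$ are orthogonal, and the norm of each is at most the norm of their sum. By (13) and (14),
$$\|g_{P_i}\|_{J_i(t)}\leqslant\|X(t+\delta)-X(t)\|+C\sum_{i'}\int_{J_{i'}(t)}\rho+CK\sqrt h.$$

Take the $L_2$-norm over $t>\tau$. For $h>0$ the left side vanishes when $t>qT$, so only $t<qT$ need be included. By Fubini's theorem, the norm of the left side is at least the left side of (15). The norm of each function $t\mapsto\int_{J_{i'}(t)}\rho$ is at most $C\delta\|\rho\|_{(0,\infty)}$. This gives (15). $\square$

We now iterate this inequality along words.

**Lemma 5.** *Let $\mu=\varkappa(y_0)>0$. There are $c_1,c_2>0$ with the following property. Let $y$ be admissible, $0<\eta<1$, $\sqrt h\leqslant\eta$, $0<\tau\leqslant\min(\tau_0,1)$, and*
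$$F_I(\tau_0)\leqslant\eta K,\qquad \theta:=\eta^{\,c_1(\tau/\tau_0)^{1/\mu}}\leqslant c_1\tau.\tag{16}$$
*Then $K^2\geqslant c_2/\tau$.*

*In particular, if $\tau_0$ is fixed and $\eta\geqslant\sqrt h$ is sufficiently small, the first inequality in (16) implies $K^2\geqslant c\,\omega(\eta)^\mu$.*

*Proof.* Define $Z$ as in (8), but with all $w_0$ of mean weight $\geqslant\mu$. This subspace is invariant. By the attainment statement of Lemma 1, $\varkappa_Z<\mu$. Since $Z\subset Z_{\varkappa_Z}$, we have $y_0\notin D(Z)$.

The subspace $Z$ is the common kernel of finitely many of the matrices $w_0^nw$. We claim that for each of them
$$F_{w_0^nw}(2\tau)\leqslant C\theta K.$$

Let $\nu\geqslant0$ be the least integer with $2^{\mu\nu|w_0|}\geqslant\tau_0/\tau$. Start from $Q_0=w_0^n$ and append letters on the right: first those of $w_0$, $\nu$ times over, and then those of $w$. After each full round replace $w_0^{n+1}$ by $w_0^n$. These two matrices have the same kernel, so $F_{w_0^n}\leqslant CF_{w_0^{n+1}}$.

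We obtain matrices $Q_0,\dots,Q_L=w_0^nw$ from a fixed finite set. Let $R_{j_li_l}$ be the letter appended to $Q_l$. By the choice of $\nu$,
$$2^L\leqslant C(\tau_0/\tau)^{1/\mu},\qquad \prod_{l<L}q_{i_l}\geqslant\tau_0/\tau.$$

With a constant $C_0\geqslant1$ to be chosen, put
$$\delta_l=C_0\eta^{2^{-l}},\qquad \tau_{l+1}=\max\{\tau,\ (\tau_l+\delta_l)/q_{i_l}\}.$$
If $c_1$ is small enough, depending on $C_0$, then $\eta^{2^{-L}}\leqslant\theta\leqslant1/2$ and
$$\sum_{l\leqslant L}\delta_l\leqslant2C_0\theta\leqslant\min(1,c_0)\,\tau .$$
Consequently $\tau_L\leqslant2\tau$, and Lemma 4 applies at every step.

We show by induction that $F_{Q_l}(\tau_l)\leqslant\delta_lK$. For $l=0$ this holds if $C_0\geqslant|Q_0|$. Lemma 4 with $X=Q_l\mathcal R_{j_l}y$ and $\delta=\delta_l\geqslant\sqrt h$ gives
$$F_{Q_{l+1}}(\tau_{l+1})\leqslant C\sqrt{\delta_l}\,K\leqslant\delta_{l+1}K,$$
provided that $C_0\geqslant C^2$. Here $C$ depends neither on $l$ nor on $C_0$. The claim follows.

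Thus $F_P(2\tau)\leqslant C\theta K\leqslant C\tau K$, where $P$ is the orthogonal projection with kernel $Z$. Taking expectations in (13), we also get
$$|\mathbf Ey(t)-y_0|\leqslant CK(\sqrt t+\sqrt h),$$
where $\sqrt h\leqslant\eta\leqslant\theta\leqslant\tau$. Hence for $f(t)=\mathbf Ey(2\tau t)$ the left side of (12) is at most $CK\sqrt\tau$. Lemma 2 gives $K^2\geqslant c_2/\tau$.

For the last assertion put $\lambda=\ln(1/\eta)$ and $\tau=\tau_0\big(\mu\ln\lambda/(c_1\lambda)\big)^\mu$. Then $\theta=\lambda^{-\mu}=o(\tau)$ as $\eta\to0$. $\square$

## 5. Construction of controls and the order of the energy

We look for a trajectory in the form $y=f+x$. The deterministic function $f$ removes the initial state. The process $x$ collects the noise, and feedback holds its coordinates below prescribed barriers.

Let $Z$ be an invariant subspace with a basis $\{e_a\}$. Let $f$ be a Lipschitz function such that $f(0)=y_0$, all $\mathcal R_jf$ take values in $Z$, and $f(t)=0$ for $t\geqslant T/q^2$. Let $\psi_a:[0,\infty)\to(0,1]$ be nonincreasing Lipschitz functions, and let $\Lambda$ be a positive bounded nonincreasing function. Assume that for all $t\geqslant0$
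$$\psi_b(t/q_i)^2\leqslant\Lambda(t)\psi_a(t)\ \text{ if } b\xrightarrow{i}a,\qquad |f(t/q_i)|^2\leqslant\Lambda(t)\psi_a(t)\ \text{ for all } a,i.\tag{17}$$
Put $G=\Lambda+\sum_a|\psi_a'|$.

**Lemma 6.** *The following assertions hold with constants $C,h_0$ that depend only on the system, $T$, the basis and a bound for $|f|$.*

(i) *For equation (7) there is a control such that*
$$\|y(t)-f(t)\|\leqslant C\sum_a\psi_a(t),\qquad \|u(t)\|\leqslant|f'(t)|+CG(t)+C\sum_i\|y(t/q_i)\|.$$

(ii) *If $0<h\leqslant h_0$, $|f'|+G\leqslant h^{-1/4}$, and $\psi_a(T/q^2)\leqslant\sqrt h$ for all $a$, then*
$$\mathcal E_h(y_0)^{1/2}\leqslant\|f'\|_{(0,T)}+C\|G\|_{(0,T)}+C.$$

*Proof.* In both cases we take $u=f'+v+\sum_iB_iy(\cdot/q_i)$ with $v=\sum_av_ae_a$. Then $x=y-f$ takes values in $Z$ and $x(0)=0$. Write $x=\sum_ax_ae_a$.

(i) Put $v_a=-p_ax_a$, where $p_a=(|\psi_a'|+C_1\Lambda)/\psi_a$. By the Itô formula, the functions $m_a=\|x_a\|^2$ satisfy
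$$m_a'\leqslant-2p_am_a+C\sum_{b\xrightarrow{i}a}m_b(t/q_i)+C\sum_i|f(t/q_i)|^2.$$
On the other hand, $(\psi_a^2)'=-2p_a\psi_a^2+2C_1\Lambda\psi_a$. So by (17) the functions $\psi_a^2$ satisfy the opposite inequality if $C_1$ is large.

Hence $\Phi(t)=\max_a\max_{s\leqslant t}(m_a-\psi_a^2)_+(s)$ obeys $\Phi(t)\leqslant C\int_0^t\Phi$, and $\Phi=0$. Thus $\|x_a\|\leqslant\psi_a$ and $\|v_a\|\leqslant|\psi_a'|+C_1\Lambda$.

(ii) Replace $\psi_a$ by $\max(\psi_a,\sqrt h)$ and $\Lambda$ by $\Lambda+1$. This preserves (17). On $(t_k,t_{k+1})$ the equation is
$$x'+h^{-1/2}\mathcal R_{j_k}(x+f)=v.$$
We put there
$$v_a=-p_{ak}\frac{x_a(t_k)}{\psi_a(t_k)},\qquad p_{ak}=\frac{\psi_a(t_k)-\psi_a(t_{k+1})}h+C_1\Lambda(t_k).$$
Once $C_1$ is fixed, we choose $h_0$ so that $p_{ak}\leqslant h^{-1/2}/2$. Let us prove by induction that
$$\|x_a(t_k)\|\leqslant\psi_a(t_k)\quad\text{for all } a.\tag{18}$$

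Suppose that (18) holds up to the index $k$. Then $\|v\|\leqslant Ch^{-1/2}$ on $[0,t_{k+1}]$. The maximum $Y$ of $\|x\|$ on this segment therefore satisfies $Y\leqslant C+C\sqrt h(1+Y)$. Hence on $[0,t_{k+1}]$
$$\|x\|\leqslant C,\qquad \|x'\|+\|y'\|\leqslant Ch^{-1/2}.$$
Comparing a point $s\leqslant t_k$ with the nearest grid point on its right, we obtain
$$\|x_b(s)\|\leqslant\psi_b(s)+C\sqrt h\leqslant C\psi_b(s).$$

Integration over the edge and (17) now give
$$x_a(t_{k+1})=\Big(1-\frac{hp_{ak}}{\psi_a(t_k)}\Big)x_a(t_k)-\sqrt h\,\zeta_{ka}+h\xi_{ka},$$
$$\|\xi_{ka}\|\leqslant C_2,\qquad\|\zeta_{ka}\|^2\leqslant C_3\Lambda(t_k)\psi_a(t_k).$$
Here $\zeta_{ka}$ is the $e_a$-coordinate of $(\mathcal R_{j_k}y)(t_k)$, which is orthogonal to $x_a(t_k)$ by (3). The constants $C_2,C_3$ do not depend on $C_1$.

Write $\psi=\psi_a(t_k)$. Since $hp_{ak}\leqslant\psi/2$ and $\Lambda\geqslant1$,
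$$\begin{aligned}\|x_a(t_{k+1})\|&\leqslant\big((\psi-hp_{ak})^2+C_3h\Lambda(t_k)\psi\big)^{1/2}+C_2h\\ &\leqslant\psi-hp_{ak}+(C_2+C_3)h\Lambda(t_k).\end{aligned}$$
For $C_1=C_2+C_3$ the right side equals $\psi_a(t_{k+1})$. This proves (18).

It follows that $\|v_a\|\leqslant p_{ak}$ on $(t_k,t_{k+1})$ and $\|y\|\leqslant C$. Hence
$$\|u\|_{(0,T/q)}\leqslant\|f'\|_{(0,T)}+C\|G\|_{(0,T)}+C.$$
Moreover, $\|y(t)\|\leqslant C\sqrt h$ for $t\geqslant T/q^2$.

Let $\chi$ equal $1$ up to $T/q-h$, equal $0$ from $T/q$ on, and be linear in between. Then $\chi y$ satisfies (5), and $\ell(\chi y)=u$ on $(0,T/q-h)$. On $(T/q-h,T/q)$ we have $\|\ell(\chi y)\|\leqslant Ch^{-1/2}$, and on $(T/q,T)$ we have $\|\ell(\chi y)\|\leqslant C$. So the cut-off adds only a bounded amount of energy. $\square$

Combining the lower and upper estimates, we obtain the main result.

**Theorem 2.** *Let (3) hold, and let $\mu=\varkappa(y_0)$. If $\mu=0$, the minimum $\mathcal E_h(y_0)$ in problem (5), (6) is bounded as $h\to0$. If $\mu>0$, then for all sufficiently small $h$*
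$$c\left(\frac{\ln(1/h)}{\ln\ln(1/h)}\right)^{\mu}\leqslant\mathcal E_h(y_0)\leqslant C\left(\frac{\ln(1/h)}{\ln\ln(1/h)}\right)^{\mu}.\tag{19}$$
*In particular, the energy is bounded for every $y_0$ if and only if every word containing a factor $R_{ji}$ with $i\geqslant1$ is nilpotent.*

*Proof.* Conditions (5) give $F_I(T)=0$. So the lower estimate in (19) follows from Lemma 5 with $\tau_0=T$ and $\eta=\sqrt h$.

For the upper estimates take $Z=Z_\mu$, the basis and the numbers $d_a$ from Lemma 1, and the function $f_0$ from Lemma 2. (If $Z=0$, there are no barriers to choose.) Inequality (11) holds with $\mu$ in place of $\varkappa_Z$.

Let $\mu=0$. For $0<\nu<1$ put
$$\psi_a(t)=\max(1-t/\tau_a,\ \nu),\qquad\tau_a=2^{-d_a}T/q^2.\tag{20}$$
If $b\xrightarrow{i}a$, then $q_i\tau_b\leqslant\tau_a$ by (11), and so $\psi_b(t/q_i)\leqslant\psi_a(t)$. Take $f(t)=f_0(t/\tau)$ with $\tau\leqslant T/q^2$ and $2q\tau\leqslant\tau_a$ for all $a$. Then (17) holds with a constant $\Lambda$ independent of $\nu$. Lemma 6(ii) with $\nu=\sqrt h$ gives $\mathcal E_h(y_0)\leqslant C$.

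Let $\mu>0$. For large $\lambda$ put
$$N=\lambda^{\mu/4},\qquad\tau=(\ln\lambda/\lambda)^\mu,\qquad\varphi_a(t)=\lambda(2^{d_a}t)^{1/\mu},$$
$$\psi_a(t)=\frac{\min(N^{-1},\,Ne^{-\varphi_a(t)})}{1+t},\qquad\Lambda(t)=\frac{C_4N}{1+t}.\tag{21}$$
If $b\xrightarrow{i}a$, then $2\varphi_b(t/q_i)\geqslant\varphi_a(t)$ by (11). So the first condition in (17) holds for $C_4\geqslant q^2$.

The minimum in (21) equals $N^{-1}$ exactly for $t\leqslant\sigma_a\tau$, where $\sigma_a=2^{-d_a}(\mu/2)^\mu$. Take $f(t)=f_0(qt/(\sigma\tau))$ with $\sigma=\min_a\sigma_a$. On the supports of the functions $f(\cdot/q_i)$ we have $\Lambda\psi_a\geqslant C_4/4$. So the second condition in (17) holds for large $C_4$.

For $t>\sigma_a\tau$ and large $\lambda$,
$$|(Ne^{-\varphi_a})'|=\frac{N\varphi_ae^{-\varphi_a}}{\mu t}\leqslant\frac{2\ln N}{\mu Nt}\leqslant\frac1t.$$
Consequently
$$\|f'\|^2_{(0,\infty)}+\|G\|^2_{(0,\infty)}\leqslant C/\tau,\qquad |f'|+G\leqslant C/\tau.\tag{22}$$

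Now choose $\lambda=C_5\ln(1/h)$, with $C_5$ so large that $\psi_a(T/q^2)\leqslant\sqrt h$. Lemma 6(ii) gives $\mathcal E_h(y_0)\leqslant C/\tau\leqslant C\omega(h)^\mu$.

The last assertion follows from the equality $\max_{y_0}\varkappa(y_0)=\varkappa_{\mathbb R^n}$. $\square$

The same lemmas settle the problem in continuous time. Condition (3) is not needed here.

**Theorem 3.** *Consider equation (7) with controls of finite energy, and let $\mu=\varkappa(y_0)$.*

(i) *A control for which $y(t)=0$ almost surely for all $t\geqslant T/q$ exists if and only if $\mu=0$.*

(ii) *Let $\mu>0$. For small $\varepsilon>0$, the infimum of the energy under the constraint $\|y\|_{(T,\infty)}\leqslant\varepsilon|y_0|$ lies between $c\,\omega(\varepsilon)^\mu$ and $C\omega(\varepsilon)^\mu$.*

(iii) *Let $\mu>0$. For every $\lambda>0$ there is a control such that $\|y(t)\|=O(\exp(-\lambda t^{1/\mu}))$ as $t\to\infty$. No single control achieves this for all $\lambda$.*

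*In particular, exponential decay in mean square is attainable with finite energy if and only if $\mu\leqslant1$.*

*Proof.* Let $\mu>0$. Lemma 6(i) with the barriers (21), together with (22), gives a control of energy at most $C(\lambda/\ln\lambda)^\mu$ for which
$$\|y(t)\|\leqslant CN(1+t)^{-1}\exp(-\lambda t^{1/\mu}),\qquad t\geqslant T.$$
This proves the first part of (iii). Taking $\lambda=C_5\ln(1/\varepsilon)$, we also obtain the upper estimate in (ii).

Under the constraint in (ii), Gronwall's inequality on $[0,T]$ gives $K\leqslant C(|y_0|+\|u\|_{(0,\infty)})$. Moreover, $F_I(qT)\leqslant C\varepsilon K$. The lower estimate in (ii) now follows from Lemma 5.

Suppose that one control gives the decay in (iii) for all $\lambda$. Then $K<\infty$. Fix $\tau\in(0,1)$, and choose $\lambda$ so that $\exp(-c_1\lambda\tau^{1/\mu})\leqslant c_1\tau$. For large $\tau_0$, conditions (16) hold with $\eta=\exp(-\lambda\tau_0^{1/\mu})$. Hence $K^2\geqslant c_2/\tau$ for every $\tau\in(0,1)$, which is impossible. This completes (iii) and proves the necessity in (i).

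Finally, let $\mu=0$. Lemma 6(i) with the barriers (20) gives controls that are bounded in the norm $\|\cdot\|_{(0,T)}$ uniformly in $\nu$, and for which $\|y\|_{(T/q,T)}\leqslant C\nu$. The solution depends on the control affinely and continuously. Hence a weak limit of these controls along a sequence $\nu\to0$ gives $y=0$ on $[T/q,T]$. It remains to put $u=0$ for $t>T$. $\square$

## 6. Asymptotics for the scalar equation

By Example 1, Theorem 2 gives the order (2) for equation (1). We now show that the energy grows in steps.

**Theorem 4.** *Let (3) hold, $n=r=1$, $y_0\neq0$, and $R_{j1}\neq0$ for some $j$. For every $\varepsilon>0$ there is $A>0$ such that*
$$\Big|\frac{T\,\mathcal E_h(y_0)}{q^{k+1}y_0^2}-1\Big|<\varepsilon$$
*whenever $k\in\mathbb N$ and*
$$2^k(k\ln q+A)\leqslant\ln(1/h)\leqslant2^{k+1}(k\ln q-A).\tag{23}$$

In the variable $\log_2\ln(1/h)$, the intervals (23) have length $1-O(1/k)$ and the gaps between them have length $O(1/k)$. Inside the gaps we claim only the order (19).

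*Proof.* By homogeneity we may take $y_0=1$. Consider any sequence of triples $(h,k,A)$ that satisfies (23) with $A\to\infty$, and put $\tau=T/q^{k+1}$. Then $k\to\infty$ and
$$h^{2^{-k}}=o(\tau),\qquad \tau=o\big(h^{2^{-k-1}}\big).\tag{24}$$
We must show that $\tau\mathcal E_h(1)\to1$. Fix $\nu\in(0,1-1/q)$.

*Lower estimate.* Let $y$ be the optimal trajectory, and put $H(s)=\|y\|_{(s,\infty)}$. On $(T/q,T)$ the equation reads
$$u(t)=(B_1+h^{-1/2}R_{j1})\,y(t/q),$$
where the current index $j$ is independent of $y(t/q)$. By (3), it follows that $H(T/q^2)\leqslant C\sqrt h\,K$.

Since some $R_{j1}\neq0$, we have $H(s/q)\leqslant C(F_I(s)+H(s))$. Together with Lemma 4 for $X=y$, this gives
$$H\big((s+\delta)/q\big)\leqslant C\delta^{-1/2}\big(H(s)+K\delta+K\sqrt h\big),\qquad 0<\delta\leqslant\min(1,c_0s).$$

Put
$$\delta_l=C_0h^{2^{-l}},\qquad s_1=T/q^2,\qquad s_{l+1}=(s_l+\delta_l)/q .$$
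By (24), $\sum_{l\leqslant k}\delta_l=o(\tau)$. Thus $s_l\geqslant\tau$ for $l\leqslant k$, and $s_k=\tau+o(\tau)$. As in Lemma 5, induction gives $H(s_l)\leqslant\delta_lK$ for $l\leqslant k$ if $C_0$ is large. In particular, $H(s_k)=o(\tau)K$.

Hence there is a point $t\in(s_k,s_k+\nu\tau)$ with $\|y(t)\|=o(\sqrt\tau)K$. By (13) and the bound $\rho\leqslant\|u\|+CK$,
$$1\leqslant\|y(t)\|+K\sqrt t+CK(t+\sqrt h)\leqslant K\sqrt\tau\,\big(\sqrt{1+\nu}+o(1)\big).$$
Here $K=1+\mathcal E_h(1)^{1/2}$, and $\nu$ is arbitrary. Therefore $\liminf\tau\mathcal E_h(1)\geqslant1$.

*Upper estimate.* Let $\varphi_0=2\ln(\nu/\tau)$. Define a continuous nondecreasing function $\varphi$ as follows. It equals $\varphi_0$ on $[0,(1-\nu)q\tau]$, then grows linearly to $2\varphi_0$ at $q\tau$, and satisfies $\varphi(qt)=2\varphi(t)$ for $t\geqslant\tau$. Then $\varphi(qt)\leqslant2\varphi(t)$ for all $t\geqslant0$.

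We apply Lemma 6(ii) with $Z=\mathbb R$ and
$$f(t)=\Big(1-\frac t{(1-\nu)\tau}\Big)_+,\qquad\psi(t)=\frac{\nu e^{-\varphi(t)}}{\max(t,\tau)},\qquad\Lambda(t)=\frac{q^2\nu}{\max(t,\tau)}.$$
We have $\psi(t)^2\leqslant\psi(t/q)^2\leqslant\Lambda(t)\psi(t)$ for all $t$, and $\Lambda\psi\geqslant1$ on $[0,(1-\nu)q\tau]$. So (17) holds.

Since $T/q^2=q^{k-1}\tau$, the second relation in (24) gives, far enough along the sequence,
$$\psi(T/q^2)\leqslant C(\tau/\nu)^{2^k}\leqslant\sqrt h.$$

Further, $\psi'=0$ on $(0,\tau)$. For $t>\tau$ we have $t\varphi'\leqslant C_\nu\varphi$, and so $|\psi'(t)|\leqslant C_\nu\varphi_0\tau^2/t^2$. Thus
$$\|\psi'\|_{(0,\infty)}\to0,\qquad\|\Lambda\|_{(0,\infty)}\leqslant C\nu\tau^{-1/2}.$$
The condition $|f'|+G\leqslant h^{-1/4}$ follows from the first relation in (24). Lemma 6(ii) now yields
$$\big(\tau\mathcal E_h(1)\big)^{1/2}\leqslant(1-\nu)^{-1/2}+C\nu+o(1),$$
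with $C$ independent of $\nu$. Letting $\nu\to0$, we obtain $\limsup\tau\mathcal E_h(1)\leqslant1$. $\square$
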